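# Maximality of Iterative Pruning for the Potts Model with Unique Relaxed Solutions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swoboda, Savchynskyy, Kappes and Schnörr proved that their pruning algorithm for the Potts model returns the greatest set satisfying their persistency criterion, provided that every relaxed problem it solves has a unique solution. We give a short, self-contained proof of this theorem. The boundary term of the criterion is, up to a constant, a Potts interaction with the opposite sign, and the triangle inequality does not see this sign. Hence a single estimate covers the edges that the algorithm has kept and those that it has cut, *whatever boundary labeling it uses*. The same estimate proves that the criterion is sound.

## 1 Introduction

### 1.1 Problem Formulation

**Discrete model.** Let $G=(\Omega,E)$ be a finite undirected graph with edge weights $\alpha_{a,b}>0$ and data terms $c(a)\in\mathbb R^k$. The Potts problem is to minimize

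$$J(u)=\sum_{a\in\Omega}\langle c(a),u(a)\rangle+\sum_{(a,b)\in E}\alpha_{a,b}\,\|u(a)-u(b)\| \tag{1.1}$$

over all maps $u$ from $\Omega$ to the set $\mathscr E_k$ of unit basis vectors of $\mathbb R^k$. Throughout, $\|\cdot\|$ is the $\ell_1$-norm and each edge is counted once.

**Relaxed model.** Since this problem is NP-hard [3], one lets $u$ take values in the simplex $\Delta_k=\operatorname{conv}(\mathscr E_k)$. The integral entries of a relaxed minimizer need not be *persistent*, that is, part of a minimizer of the Potts problem. Swoboda et al. [10] gave a sufficient criterion for persistency and an algorithm that discards nodes until the criterion holds. Their main result, Theorem 1 below, says that nothing is discarded needlessly if all relaxed solutions are unique.

### 1.2 Related Work and Contribution

Persistency goes back to Nemhauser and Trotter [6]. Our proof overwrites part of a labeling and compares energies. This device is standard, for instance in the form of autarkies [1] and in Kovtun's method [4].

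**Pruning.** The closest earlier proofs are the original one [10] and the one for general graphical models in [11, Section 5]. Both use a lemma that requires the algorithm's current boundary labeling to agree with the labeling under consideration. Both carry this agreement through an induction. We keep their outline of a lemma followed by an induction, but *our lemma has no such hypothesis* and needs only one application of the triangle inequality per edge. Section 3 gives a detailed comparison.

**Improving mappings.** Shekhovtsov [8, Section 4.6] showed that overwriting with a labeling that passes the criterion never increases the relaxed energy of the whole graph. This is the case $B=\Omega$ of our Lemma 1, stated there for the local polytope. In the same framework, [9, Theorem 4.6] proves maximality for a different pruning algorithm, which fixes a test labeling and uses the supports of all optimal solutions of a verification problem.

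**Sharp minima.** We use the classical principle that a sharp minimum withstands a Lipschitz perturbation, familiar from Polyak [7] and from exact penalization [2]. Lang, Sontag and Vijayaraghavan [5] derive persistency from a related robustness of blocks to perturbed boundary costs. No result from the literature is used in our proofs.

### 1.3 Organization

The paper contains

- the criterion, the algorithm and all statements, in Section 2,
- a comparison with the earlier proofs, in Section 3,
- the complete proofs, in Section 5.

### 1.4 Notation

For $A\subset\Omega$ let $D_A$ be the set of integral labelings $A\to\mathscr E_k$ and $D'_A$ the set of relaxed labelings $A\to\Delta_k$. Let $\operatorname{out}(A)$ be the set of edges with exactly one end in $A$. Such an edge is always written $(a,b)$ with $a\in A$, and these ends $a$ form the boundary $\partial A$.

The functional $J_A$ consists of the terms of (1.1) that involve only nodes of $A$. For a boundary labeling $w\in D_{\partial A}$ put, as in [10],

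$$J_{A,w}(u)=J_A(u)+\sum_{(a,b)\in\operatorname{out}(A)}2\alpha_{a,b}\,\langle w(a),u(a)\rangle . \tag{1.2}$$

Arguments are restricted as needed, so $J_{A,y}$ with $y\in D_A$ uses the boundary labeling $y_{|\partial A}$. For $A\subset B$, $y\in D_A$ and $u\in D'_B$, we write $u[y]$ for the labeling that equals $y$ on $A$ and $u$ on $B\setminus A$.

## 2 Maximality of Pruning for the Potts Problem

We first name the criterion of [10, Corollary 1].

**Definition 1.** *A pair $(A,y)$ with $A\subset\Omega$ and $y\in D_A$ is* certified *if $y$ minimizes $J_{A,y}$ over $D'_A$. In this case the set $A$ is also called certified.*

All our statements follow from one lemma.

**Lemma 1.** *Let $(A,y)$ be certified and $A\subset B\subset\Omega$. Then for every $w\in D_{\partial B}$ and every $u\in D'_B$,*

$$J_{B,w}(u[y])\le J_{B,w}(u). \tag{2.1}$$

The choice $B=\Omega$ shows that the criterion is sound.

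**Corollary 1.** *If $(A,y)$ is certified, then some minimizer of $J$ over $D_\Omega$ equals $y$ on $A$.*

The algorithm of [10] searches for a certified pair as follows.

---

**Algorithm 1: Iterative pruning**

Set $A^0=\Omega$. As $\partial\Omega=\varnothing$, the boundary labeling $w^0$ is empty. For $t=0,1,2,\dots$:

1. Choose a minimizer $u^t$ of $J_{A^t,w^t}$ over $D'_{A^t}$.
2. Let $R^t=\{a\in A^t: u^t(a)\notin\mathscr E_k\}\cup\{a\in\partial A^t: u^t(a)\neq w^t(a)\}$.
3. If $R^t=\varnothing$, return $(A^*,u^*)=(A^t,u^t)$.
4. Otherwise set $A^{t+1}=A^t\setminus R^t$ and $w^{t+1}=u^t_{|\partial A^{t+1}}$.

---

The pseudocode printed in [10] refers to the new iterate before computing it. We have corrected the indices so that the boundary labeling comes from the preceding solution, as it does in [11].

**Assumption 1.** *In every iteration of Algorithm 1, the minimizer in step 1 is unique.*

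**Theorem 1** ([10, Theorem 1]). *Algorithm 1 returns a certified pair $(A^*,u^*)$ after at most $|\Omega|$ pruning steps. Under Assumption 1, every certified pair $(A,y)$ satisfies $A\subset A^*$ and $y=u^*_{|A}$. Thus $A^*$ is the greatest persistent set in the sense of [10].*

Because $w$ is arbitrary in Lemma 1, the mere existence of a greatest certified set needs no assumption. This fact is not used in the proof of Theorem 1.

**Corollary 2.** *The union of two certified sets is certified, even if their labelings disagree on the overlap. Hence a greatest certified set always exists.*

*Remark 1.* Without Assumption 1 the algorithm may miss this set. Take a single node, $k=2$ and $c=0$. Then $\Omega$ is certified, but the choice $u^0=(\tfrac12,\tfrac12)$ leads to $A^*=\varnothing$.

## 3 Comparison of Proofs

The earlier arguments proceed as follows. Numbers for [11] refer to its arXiv version.

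- **The original proof [10].** Its Lemma 4 introduces an auxiliary minimization over $B\setminus A$. It then regroups the energy in the chain (5.11)–(5.38), using two further lemmas on the simplex. Soundness is proved by a separate chain.
- **The proof for general models [11].** An edge inequality with a case distinction (Lemma 1) and an auxiliary minimizer yield the chain (3.9)–(3.11) for integral labelings. The version for relaxed marginals on a subset $B$ is Lemma 3, whose proof is indicated by analogy. Theorem 2 then treats strongly persistent labelings by induction, and Corollary 3 is the counterpart of our Theorem 1.

Our proof saves three things.

1. *Kept and cut edges need no separate estimates.* Both contribute a term $\pm\alpha_{a,b}\|u(a)-z\|$, and neither the sign nor the point $z$ matters.
2. *No auxiliary objects are needed.* There is no second minimization, no edge marginal and no passage from integral to relaxed labelings.
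3. *The induction only has to maintain $A\subset A^t$.* The agreement of the boundary labelings is a consequence of the lemma instead of a hypothesis for it.

The price is scope: [11] covers general potentials, whereas we treat the setting of [10], namely Potts interactions with the relaxation (1.1).

## 4 Conclusion and Outlook

A certified labeling beats every competitor on its own set by at least as much as the outgoing edges can give back, whether or not these edges have been cut. When the relaxed solutions are unique, every iterate therefore reproduces it, and none of its nodes is pruned. It would be interesting to find an equally short treatment of methods such as [9], which remove single labels instead of nodes.

## 5 Appendix

**Lemma 1.**

*Proof.* For a basis vector $e_i$ and $p\in\Delta_k$ we have $\|p-e_i\|=(1-p^i)+\sum_{l\ne i}p^l=2-2\langle e_i,p\rangle$, as also noted in [10]. So, up to a constant independent of $u$,

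$$J_{B,w}(u)=J_B(u)-\sum_{(a,b)\in\operatorname{out}(B)}\alpha_{a,b}\,\|u(a)-w(a)\| . \tag{5.1}$$

Written in this form, the certificate $J_{A,y}(u)\ge J_{A,y}(y)$ reads

$$J_A(u)-J_A(y)\;\ge\;M:=\sum_{(a,b)\in\operatorname{out}(A)}\alpha_{a,b}\,\|u(a)-y(a)\| . \tag{5.2}$$

Now replace $u$ by $u[y]$ in (5.1). The terms belonging to $J_A$ decrease in total by at least $M$. The only other terms that can change are one for each edge $(a,b)\in\operatorname{out}(A)$, of the form

$$\pm\,\alpha_{a,b}\,\|u(a)-z\| ,$$

where $z=u(b)$ if $b\in B$ and $z=w(a)$ otherwise. The replacement does not move $z$. By the triangle inequality, each such term changes by at most $\alpha_{a,b}\|u(a)-y(a)\|$, so together they increase by at most $M$. ∎

**Corollary 1.**

*Proof.* Let $u$ minimize $J$ over $D_\Omega$. Then $u[y]$ is integral, and $J(u[y])\le J(u)$ by Lemma 1 with $B=\Omega$. ∎

**Theorem 1.**

*Proof.* Every iteration but the last removes a node. In the last one $R^t=\varnothing$, so the minimizer $u^t$ is integral and equals $w^t$ on $\partial A^t$. Hence the output is certified.

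Let Assumption 1 hold and let $(A,y)$ be certified. If $A\subset A^t$, then $u^t[y]$ is also a minimizer in step 1, by Lemma 1. Uniqueness gives

$$A\subset A^t\quad\Longrightarrow\quad u^t_{|A}=y. \tag{5.3}$$

Suppose $A\subset A^t$. As the sets are nested, (5.3) shows that $u^0,\dots,u^t$ all equal $y$ on $A$. But a node $a$ lies in $R^t$ only if $u^t(a)$ is fractional, or if $t\ge1$ and $u^t(a)\neq w^t(a)=u^{t-1}(a)$. So no node of $A$ is removed in iteration $t$. Since $A\subset A^0$, induction gives $A\subset A^*$, and then (5.3) gives $u^*_{|A}=y$. ∎

**Corollary 2.**

*Proof.* We compose two overwritings, as is done for a common test labeling in [9, Section 4.1]. Let $(A,y)$ and $(A',y')$ be certified and put $B=A\cup A'$. Let $x\in D_B$ equal $y$ on $A$ and $y'$ on $A'\setminus A$. For every $u\in D'_B$ we have $u[y'][y]=x$, so two applications of Lemma 1 with $w=x_{|\partial B}$ give

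$$J_{B,x}(x)\le J_{B,x}(u[y'])\le J_{B,x}(u).$$

Hence $(B,x)$ is certified. The empty set is certified and $\Omega$ is finite, so the union of all certified sets is the greatest one. ∎
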